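# On the distance between the cumulative sum diagram and its greatest convex minorant for arbitrary error distributions and design points

Claude

*Autonomous unpublished manuscript*

Running headline: Cusum diagram under arbitrary errors.

## Abstract

We study the supremum distance between the cumulative sum diagram and its greatest convex minorant in isotonic regression with i.i.d. errors. Its distribution is bounded from both sides in terms of one explicit quantity, with absolute constants. The bounds hold for every design, every nondecreasing regression function and every error distribution, at all levels above a fixed multiple of the largest step of the mean. For a fixed nondegenerate error distribution, they show that the Kiefer–Wolfowitz rate $(\log n/n)^{2/3}$ holds if and only if two conditions are met. The error tail must be $O(x^{-3}(\log x)^2)$, and the design and regression function must satisfy an explicit condition that does not involve the errors. For regular designs and a continuous positive slope, the normalized distance has a Fréchet limit when the error tail is regularly varying with exponent strictly between 1 and 3. At the critical tail, the limit is the maximum of a constant and a Fréchet variable.

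**Keywords:** greatest convex minorant, heavy tails, isotonic regression, Kiefer–Wolfowitz theorem, midpoint convexity.

## 1 Introduction

The least squares estimate of an increasing regression function is the slope of the greatest convex minorant (GCM) $\tilde G_n$ of the cumulative sum diagram (CSD) $G_n$. The diagram is linear in the data and easy to analyze, while the minorant is not. A bound on their supremum distance transfers results from one to the other. It is used, for example, to show that smoothing the isotonic estimator is asymptotically the same as smoothing the data.

The standard bound goes back to Kiefer & Wolfowitz (1976) for monotone densities. It reads

$$\|G_n-\tilde G_n\|=O_P\big(n^{-2/3}(\log n)^{2/3}\big).\tag{1}$$

Durot & Tocquet (2003) proved (1) for equally spaced regressors and showed that the order is exact. Pal & Woodroofe (2006) allowed regressors whose empirical distribution is within $o(n^{-1/3})$ of a distribution with a density bounded above and below. They assumed a finite moment generating function for the errors. Durot & Lopuhaä (2014) gave a general theorem whose regression case needs a third moment and regressors within $O(n^{-2/3})$ of an equally spaced grid. These regression results take the slope to be bounded above and away from zero, and they give sufficient conditions only. Fang (2019) relaxed the curvature and support conditions in the density problem.

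This article determines exactly when (1) holds for i.i.d. errors. Section 2 states the main results and collects some lemmas, and Section 3 gives the proofs. Theorem 1 bounds the distribution of the distance from both sides, with no assumption on the design or on the error distribution. It covers all levels above a fixed multiple of the largest step of the mean. Theorem 2 deduces that, for a fixed nondegenerate error distribution, (1) is equivalent to

$$P(|\epsilon_1|>x)=O\big(x^{-3}(\log x)^2\big)$$

together with a condition on the design and the regression function. Thus a third moment is not needed. The proofs work with second differences of the diagram and use no strong approximation.

Section 4 gives applications. For slopes bounded away from zero and a bounded design density, we find the largest discrepancy of the design that can always be tolerated. For i.i.d. regressors in that setting, we find the exact moment condition for (1) to hold almost surely. Under further smoothness, we describe the transition to heavy tails, where the distance is asymptotically the largest absolute error divided by $n$. Mikosch & Račkauskas (2010) found a similar dominance of one observation for maximal increments of a random walk.

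Decreasing regression functions are covered by a change of sign. For the local behavior of the difference and for its $L_p$ norms, see Kulikov & Lopuhaä (2006) and Lopuhaä & Musta (2018).

## 2 Preliminary results

Let $\mu:[0,1]\to\mathbb R$ be nondecreasing, and let $0\le t_1\le\dots\le t_n\le1$ be design points, which may depend on $n\ge2$. The observations are

$$Y_i=\theta_i+\epsilon_i,\qquad \theta_i=\mu(t_i),$$

where the $\epsilon_i$ are i.i.d. with distribution $F$. Random regressors that are independent of the errors are handled by conditioning. The CSD is the piecewise linear function on $[0,n]$ with $G_n(j)=n^{-1}\sum_{i\le j}Y_i$ at the integers. Put

$$D_n=n\|G_n-\tilde G_n\|,\qquad h_n=n^{1/3}(\log n)^{2/3},$$

so that (1) says $D_n=O_P(h_n)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The design and the regression function enter through a local window length. For $1\le j<n$, call an integer $m$ *admissible* at $j$ if $0\le m\le\min(j,n-j)$. For such $m$ define

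$$\Delta_j(m)=\sum_{i=1}^m(\theta_{j+i}-\theta_{j+1-i})=\sum_{l=1}^{n-1}(m-|l-j|)_+\,(\theta_{l+1}-\theta_l).\tag{2}$$

Let $m_j(h)$ be the largest admissible $m$ with $\Delta_j(m)\le16h$. We consider only levels $h>0$ that satisfy

$$h\ge2^{11}\max_l(\theta_{l+1}-\theta_l).\tag{3}$$

For these levels $m_j(h)\ge1$. Since $\mu$ is bounded, (3) holds for every design once $h$ exceeds a constant.

The errors enter through $\xi=\epsilon_1-\epsilon_2$. Put

$$U=\min(|\xi|/h,1),\qquad \psi(s)=\log E\cosh(sU),\qquad J(m,h)=\sup\{s\ge0:m\psi(s)\le s\}.$$

The function $\psi$ is convex and $\psi(0)=\psi'(0)=0$. Hence the set in braces is an interval, $0<J\le\infty$, and $J$ is nonincreasing in $m$. Finally, define

$$\Psi_n(h)=nP(|\xi|>h)+\sum_{j=1}^{n-1}\frac{\exp\{-8J(m_j(h),h)\}}{m_j(h)}.$$

**Theorem 1.** *For every $n\ge2$, every design, every nondecreasing $\mu$, every $F$ and every $h>0$ satisfying (3),*

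$$P(D_n>80h)\le6\Psi_n(h),\qquad P(D_n\le2^{-14}h)\le\exp\{-2^{-20}\Psi_n(h)\}.$$

The numerical constants have not been optimized. The theorem identifies all attainable rates. For any $r_n\to\infty$, we have $D_n=O_P(r_n)$ if and only if $\limsup_n\Psi_n(Kr_n)\to0$ as $K\to\infty$. For the rate in (1), this criterion splits into two separate conditions.

**Assumptions:**

**B1** $P(|\epsilon_1|>x)=O(x^{-3}(\log x)^2)$ as $x\to\infty$.

**B2** For some $K>0$, $\limsup_n\Sigma_n(K)<\infty$, where
$$\Sigma_n(K)=\sum_{j=1}^{n-1}\frac1{m_j(h_n)}\exp\Big\{-\frac{Kh_n^2}{m_j(h_n)}\Big\}.$$

B1 allows an infinite third moment. For instance, it holds for Student's $t$ with three degrees of freedom. B2 requires neither smoothness of $\mu$ nor a limiting design distribution. It is implied by the assumptions of Pal & Woodroofe (2006), as Proposition 3 will show.

**Theorem 2.** *Let $\mu$ be nondecreasing, let $F$ be fixed and nondegenerate, and let the designs be arbitrary. Then (1) holds if and only if both B1 and B2 hold.*

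We shall use two standard facts about symmetric variables. If $\nu$ is a median of $F$, the symmetrization inequalities give

$$P(|\epsilon_1-\nu|>x)\le2P(|\xi|>x)\le4P(|\epsilon_1-\nu|>x/2).\tag{4}$$

The second fact is due to Kahane; see Ledoux & Talagrand (1991, Theorem 4.4).

**Contraction principle:** If $r_i$ are independent symmetric signs and $|a_i|\le|b_i|$, then $P(|\sum r_ia_i|\ge x)\le2P(|\sum r_ib_i|\ge x)$ for all $x>0$.

For a sequence $y$ and integers $0\le a<j<b\le n$, write $u=j-a$ and $v=b-j$, and set

$$H_y(a,j,b)=\frac v{u+v}\sum_{a<i\le j}y_i-\frac u{u+v}\sum_{j<i\le b}y_i.$$

This is the height at $j$ of the partial sums of $y$ above their chord over $[a,b]$. It does not change if a constant is added to $y$, and $D_n=\max(0,\max H_Y)$.

A *segment* is an interval between consecutive integers at which $G_n=\tilde G_n$. If $[a,b]$ is a segment, then $H_Y(a,j,b)\ge0$ for all $a<j<b$. If $D_n>0$, the maximum of $H_Y$ is attained on a segment.

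Let $T_m$ be a sum of $m$ independent copies of $\xi$. The variable

$$N_j(m)=\sum_{i=1}^m(\epsilon_{j+1-i}-\epsilon_{j+i})$$

has the distribution of $T_m$, and $N_j(m)-\Delta_j(m)=2H_Y(j-m,j,j+m)$. The first lemma shows that these symmetric triples suffice. It is a discrete form of a known fact about approximately midpoint convex functions (Ng & Nikodem, 1993).

**Lemma 1.** *Let $Q_n$ be the maximum of $N_j(m)-\Delta_j(m)$ over all $j$ and all admissible $m$. Then $Q_n/2\le D_n\le Q_n$.*

**Proof:** The first inequality follows from the identity above, and $Q_n\ge0$ because $m=0$ is admissible. Suppose that $f=n(G_n-\tilde G_n)$ attains its maximum $D_n>0$ at an integer $j$ in the segment $[a,b]$. Take $m=\min(j-a,b-j)$. Since $\tilde G_n$ is linear on $[a,b]$,

$$N_j(m)-\Delta_j(m)=2f(j)-f(j-m)-f(j+m).$$

One of the two subtracted terms is zero and the other is at most $D_n$. ∎

**Lemma 2.** *Assume (3) and write $m_j=m_j(h)$. Then*

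*(a) $|m_j-m_k|\le|j-k|$;*

*(b) $\Delta_j(m)\ge8h(m/m_j-1)$ for all admissible $m$;*

*(c) $m_j\le m_j(Kh)\le2Km_j$ for $K\ge1$.*

**Proof:** If $m=m_j-|j-k|>0$, then $m$ is admissible at $k$, and $\Delta_k(m)\le\Delta_j(m_j)$ by (2). This proves (a).

By (2), $\Delta_j(m)/m$ is nondecreasing in $m$. So for admissible $m>m_j$,

$$\Delta_j(m)\ge\frac m{m_j+1}\Delta_j(m_j+1)>\frac{8hm}{m_j}.$$

This gives (b) and (c). ∎

The next lemma reverses the exponential bound associated with $J$, by Cramér's change of measure. Related reversals for arbitrary i.i.d. sums appear in Hahn & Klass (1997).

**Lemma 3.** *For all $m\ge1$ and $h>0$, $P(T_m\ge h/2)\ge\frac1{40}e^{-8J(m,h)}$.*

**Proof:** Assume $J=J(m,h)<\infty$. Let $V=\sum_{i\le m}r_iU_i$, where the $U_i$ are independent copies of $U$, independent of the signs. Apply the contraction principle conditionally on the moduli of the summands of $T_m$. By symmetry, it then suffices to prove $P(V\ge1/2)\ge e^{-8J}/20$.

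Since $m\psi(J)=J$, there is an $s\in(0,J)$ with $m\psi'(s)=1$.

Suppose first that $s\ge1$. Let $P_s$ have density $e^{sV-m\psi(s)}$ with respect to $P$. Under $P_s$ the mean of $V$ is 1. Using $x\coth x\le1+x$ and $U\le1$, we see that its variance is at most

$$m\frac{E[U^2\cosh sU]}{E\cosh sU}\le(1+1/s)\,m\psi'(s)\le2.$$

Cantelli's inequality gives $P_s(1/2\le V\le8)\ge1-8/9-2/51>1/14$. As $\psi\ge0$, it follows that $P(V\ge1/2)\ge e^{-8s}/14\ge e^{-8J}/14$.

Suppose now that $s<1$, and put $v=EV^2=mEU^2$. Then $1=m\psi'(s)\le v\sinh1$, so $v\ge0.85$ and $EV^4\le3v^2+v\le4.2v^2$. By the Paley–Zygmund inequality,

$$P(|V|\ge1/2)\ge P(V^2>0.3v)\ge0.49/4.2>1/10.$$

Symmetry completes the proof. ∎

**Lemma 4.** *(a) If $F$ is nondegenerate, there is a $v_0>0$ such that $J(m,h)\le4h^2/(v_0m)$ whenever $h\ge1$ and $m>4h/v_0$.*

*(b) Under B1 there is a $v_1<\infty$ such that, for large $n$, all $h\ge h_n$ and all $m$,*
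$$J(m,h)\ge\min\Big\{\frac{h^2}{v_1m},\frac{\log n}4\Big\}.$$

**Proof:** (a) Let $v_0=E\min(\xi^2,1)$. For $s\le h$,

$$\psi(s)\ge\log\Big(1+\frac{s^2v_0}{2h^2}\Big)\ge\frac{s^2v_0}{4h^2}.$$

Thus $m\psi(s)>s$ on the nonempty interval $4h^2/(v_0m)<s\le h$.

(b) We have $\cosh y-1\le y^2$ for $0\le y\le1$, and $\cosh y-1\le y^2e^y$ for all $y\ge0$. Hence, for $s\le(\log n)/4$,

$$\psi(s)\le\frac{s^2}{h^2}\Big\{E\xi^2+n^{1/4}E\big[\xi^2;\,|\xi|>4h_n/\log n\big]\Big\}.$$

By B1 the last expectation is at most $n^{-1/3+o(1)}$. So $\psi(s)\le v_1s^2/h^2$ for large $n$, with $v_1=E\xi^2+1$. ∎

## 3 Two-sided bounds for the distance

In the next two propositions $h$ satisfies (3), $m_j=m_j(h)$ and $J_j=J(m_j,h)$. We begin with the upper bound. Keeping the largest error separate will be useful in Section 4.

**Proposition 1.** *For every $x>0$,*

$$P\Big(D_n>8(x+2)h,\ \max_i|\epsilon_i-\nu|\le h\Big)\le6\sum_{j=1}^{n-1}\frac{e^{-xJ_j}}{m_j}.$$

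**Proof:** Let $X_i=\max(-h,\min(\epsilon_i-\nu,h))$ and $S_i^h=\sum_{l\le i}(X_l-EX_l)/(2h)$. Then $|X_1-X_2|\le2hU$. For $0<s<J_k$, Jensen's inequality gives

$$Ee^{\pm sS_1^h}\le E\cosh\{s(X_1-X_2)/(2h)\}\le e^{\psi(s)}\le e^{s/m_k}.$$

Define the event

$$E_k=\big\{|S_i^h-S_k^h|>x+|i-k|/m_k\text{ for some }0\le i\le n\big\}.$$

Apply the maximal inequality for nonnegative supermartingales in both directions from $k$ and with both signs. Letting $s\uparrow J_k$ gives $P(E_k)\le4e^{-xJ_k}$.

Suppose that $\max_i|\epsilon_i-\nu|\le h$, and fix $j$. Assume that $E_k$ fails for some $k$ with $|k-j|\le m_j/2$. By Lemma 2(a), $m_k\ge m_j/2$. So for every admissible $m$,

$$N_j(m)=2h\big(2S_j^h-S_{j-m}^h-S_{j+m}^h\big)\le2h\Big(4x+\frac{4|j-k|+2m}{m_k}\Big)\le8h\Big(x+1+\frac m{m_j}\Big).$$

Lemma 2(b) then gives $N_j(m)-\Delta_j(m)\le8(x+2)h$.

By Lemma 1, the event in the proposition therefore implies that, for some $j$, $E_k$ occurs for every $k$ with $|k-j|\le m_j/2$. There are at least $m_j$ such $k$. They all lie in $[1,n-1]$ and satisfy $m_k\le3m_j/2$. Thus $\sum_km_k^{-1}1_{E_k}\ge2/3$, and Markov's inequality finishes the proof. ∎

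For the lower bound we look for disjoint windows on which the curvature of the mean is too small to absorb the noise.

**Proposition 2.** $P(D_n\le2^{-14}h)\le\exp\{-2^{-20}\Psi_n(h)\}$.

**Proof:** Write $\Psi_n(h)=\Psi'+\Psi''$, where $\Psi''$ consists of the terms with $m_j\ge512$.

Let $p=P(\xi\ge2^{-10}h)$. If $m_j<512$, then $P(T_{m_j}\ge h/2)\le m_jp$. Lemma 3 therefore gives $\Psi'\le42np\le126\lfloor n/2\rfloor p$. If one of the independent differences $\epsilon_{2i-1}-\epsilon_{2i}$ is at least $2^{-10}h$, then $D_n\ge2^{-12}h$ by (3) and Lemma 1. Hence

$$P(D_n\le2^{-14}h)\le e^{-\lfloor n/2\rfloor p}\le e^{-\Psi'/126}.\tag{5}$$

Next we make a Vitali-type selection among the indices with $m_j\ge512$. Select a remaining index $j$ with the largest $m_j$, delete all $k$ with $|k-j|\le m_j/2$, and repeat. Let $\mathcal C$ be the set of selected indices. The step that selects $j$ deletes at most $m_j+1$ indices, each with $m_j/2\le m_k\le m_j$. So

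$$\Psi''\le4\sum_{j\in\mathcal C}e^{-8J_j}.\tag{6}$$

Moreover, the intervals $(j-m_j/4,\,j+m_j/4]$, $j\in\mathcal C$, are disjoint.

Fix $j\in\mathcal C$, and put $m=m_j$ and $u=\lfloor m/512\rfloor$. Divide $(j-128u,\,j+128u]$ into 128 windows $(k-u,k+u]$. By (2),

$$\frac{3m}4\sum_{|l-j|\le m/4}(\theta_{l+1}-\theta_l)\le\Delta_j(m)\le16h.$$

Summing over the centers of the windows, we get

$$\sum_k\Delta_k(u)\le u\sum_{|l-j|\le m/4}(\theta_{l+1}-\theta_l)\le h/24.$$

Hence some center $k=k(j)$, which does not depend on the errors, has $\Delta_k(u)\le h/3072$.

Since $m\le1024u$, the sum $T_m$ splits into 1024 blocks of at most $u$ terms. By symmetry, $P(T_v\ge y)\le2P(T_u\ge y)$ for $v\le u$. Lemma 3 now yields

$$P\big(N_k(u)\ge h/2048\big)\ge\frac{P(T_m\ge h/2)}{2048}\ge\frac{e^{-8J_j}}{40\cdot2048}.$$

On this event, $D_n\ge\frac12(h/2048-h/3072)>2^{-14}h$. These events are independent for different $j\in\mathcal C$, so (6) gives

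$$P(D_n\le2^{-14}h)\le e^{-\Psi''/327680}.$$

The geometric mean of this bound and (5) gives the result. ∎

**Proof of Theorem 1**

The first inequality follows from Proposition 1 with $x=8$, together with (4). The second is Proposition 2. ∎

**Proof of Theorem 2**

Write $m_j=m_j(h_n)$ and $m_j'=m_j(Kh_n)$, where $K\ge1$. By Lemma 2(c), $m_j\le m_j'\le2Km_j$.

Suppose that (1) holds. Choose $K$ so that $P(D_n\le2^{-14}Kh_n)\ge1/2$ for large $n$. By Theorem 1, $\Psi_n(Kh_n)$ is bounded. In particular $nP(|\xi|>Kh_n)=O(1)$. Since $h_{n+1}/h_n\to1$ and $n\sim h_n^3/(3\log h_n)^2$, B1 follows from (4).

Put $K'=32K^2/v_0$. If $m_j>4Kh_n/v_0$, then Lemma 4(a) gives

$$\frac{e^{-8J(m_j',Kh_n)}}{m_j'}\ge\frac{e^{-K'h_n^2/m_j}}{2Km_j}.$$

Each of the other terms of $\Sigma_n(K')$ is at most $e^{-8h_n}$. Hence $\Sigma_n(K')\le2K\Psi_n(Kh_n)+o(1)$, which proves B2.

Conversely, assume B1, and assume B2 with constant $K_0$. We have $m_1=1$, so by Lemma 2(a) the $m_j$ take every integer value between 1 and $m^*=\max_jm_j$. Therefore

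$$\Sigma_n(K_0)\ge e^{-1}\sum_{K_0h_n^2\le m\le m^*}\frac1m.$$

This forces $m^*\le Rh_n^2$ for some constant $R$ and all large $n$. For $K\ge K_0$ it follows that $\Sigma_n(K)\le e^{-(K-K_0)/R}\Sigma_n(K_0)$. So $\limsup_n\Sigma_n(K)\to0$ as $K\to\infty$.

By Lemma 4(b),

$$\Psi_n(Kh_n)\le nP(|\xi|>Kh_n)+\Sigma_n(4K/v_1)+1/n.$$

By B1, the upper limit of the first term is $O(K^{-3})$. Theorem 1 now gives (1). ∎

## 4 Applications

Let $\Lambda_n$ be the empirical distribution function of the design points. Let $\Lambda$ be a distribution function on $[0,1]$ with density $\lambda$, and put $\pi_n=\sup_t|\Lambda_n(t)-\Lambda(t)|$. Throughout this section we assume that, for positive constants $A$ and $\bar\lambda$,

$$\lambda\le\bar\lambda,\qquad \mu(t)-\mu(s)\ge A(t-s)\quad\text{for }s\le t.\tag{7}$$

The density may vanish, and $\mu$ may have jumps.

**Unequally spaced designs:**

**Proposition 3.** *Let $F$ be nondegenerate.*

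*(a) If (7) holds and $\pi_n=O((\log n/n)^{1/3})$, then B2 holds. Hence (1) is equivalent to B1.*

*(b) Let $\mu(t)=\Lambda(t)=t$ and $\pi_n^*(n/\log n)^{1/3}\to\infty$. Then there are designs, with $\pi_n\le\pi_n^*$ for large $n$, for which (1) fails whatever the nondegenerate $F$.*

**Proof:** For $i<l$ we have $(l-i)/n\le\bar\lambda(t_l-t_i)+2\pi_n$. Thus $\Delta_j(m)\ge(A/\bar\lambda)(m^2/n-2m\pi_n)$, and

$$m_j(h)\le4n\pi_n+\sqrt{32\bar\lambda nh/A}.\tag{8}$$

In case (a) this gives

$$m_j(h)\le C\sqrt{nh}\qquad\text{for }h\ge h_n.\tag{9}$$

Then $h_n^2/m_j(h_n)\ge(\log n)/C$, so $\Sigma_n(C)\le1$.

For (b), let $k_n=\lfloor n\min(\pi_n^*,n^{-1/4})\rfloor$ and

$$t_i=\frac{k_n}n\Big\lfloor\frac{i-1}{k_n}\Big\rfloor+\frac i{n^3}.$$

The points form clusters of size $k_n$, and $\pi_n\le k_n/n$. By (8), $m_j(h_n)\le Ck_n$ for all $j$. For $j$ in the middle half of a complete cluster, $m_j(h_n)\ge k_n/5$. Since $h_n^2/k_n=o(\log n)$, for every $K$ we have

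$$\Sigma_n(K)\ge c\,(n/k_n)\,e^{-5Kh_n^2/k_n}\ge n^{1/4-o(1)}.$$

So B2 fails. ∎

**Almost sure convergence:**

Pal & Woodroofe (2006) point out that their argument gives only boundedness in probability. The almost sure statement has its own exact condition.

**Proposition 4.** *Let $W_1,W_2,\dots$ be i.i.d. with density $\lambda$, and let $e_1,e_2,\dots$ be i.i.d. with mean zero, independent of the $W_i$. Assume (7), and form $G_n$ from the first $n$ pairs $(W_i,\mu(W_i)+e_i)$, sorted by regressor. Then $D_n=O(h_n)$ almost surely if and only if*

$$E\frac{|e_1|^3}{\log^2(2+|e_1|)}<\infty.$$

**Proof:** For any $K>0$, the moment condition is equivalent to $\sum_nP(|e_1|>Kh_n)<\infty$.

Suppose that it holds. Then B1 holds, and almost surely $\max_{i\le n}|e_i-\nu|\le h_n$ for large $n$. Condition on all the regressors. For each $n$, the sorted errors are i.i.d. By the law of the iterated logarithm for $\Lambda_n$, (9) holds almost surely. Lemma 4(b) then gives $J(m_j(h_n),h_n)\ge c\log n$ for all $j$. With $x=3/c$, the bound in Proposition 1 is at most $6n^{-2}$, and the Borel–Cantelli lemma applies.

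Suppose that it fails, and fix $K$. Almost surely, the independent events

$$\{|e_n|>Kh_n,\ 1/3<\Lambda(W_n)<2/3\}$$

occur infinitely often. For all large such $n$, the rank $i$ of $W_n$ lies between $n/4$ and $3n/4$. By the strong law, the averages of the observations on either side of it stay bounded. Use $H_Y(i-1,i,n)$ if $e_n>0$, and $H_Y(0,i-1,i)$ otherwise. This gives $D_n\ge|e_n|/2-O(1)$. As $K$ is arbitrary, $\limsup D_n/h_n=\infty$. ∎

**Limit distributions under heavy tails:**

Let $M_n=\max_i|\epsilon_i|$. When $F$ has finite variance $\sigma^2$, and $\mu'$ and $\lambda$ are as below, put

$$\kappa=\Big(\frac{3\sigma^4}{128\rho}\Big)^{1/3},\qquad\text{where}\quad\rho=\min_t\frac{\mu'(t)}{\lambda(t)}.$$

**Proposition 5.** *Suppose that $\mu'$ and $\lambda$ are continuous and positive on $[0,1]$, and that $\pi_n=o((\log n/n)^{1/3})$. Let $F$ be nondegenerate with mean zero.*

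*(a) If $E|\epsilon_1|^p<\infty$ for every $p<3$, then $D_n/\max(\kappa h_n,M_n)\to1$ in probability.*

*(b) If $P(|\epsilon_1|>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<3$, then $D_n/M_n\to1$ in probability.*

**Proof:** Put $L_n=n^{2/3}(\log n)^{1/3}$, so that $L_n^2/n=h_n$ and $h_n^2/L_n=\log n$. The function $g=\mu\circ\Lambda^{-1}$ is continuously differentiable, with $\min g'=\rho$. Since $|\Lambda(t_i)-i/n|\le\pi_n$,

$$\delta_n=\max_i|\theta_i-g(i/n)|=o(L_n/n).$$

Let $w=uv/(u+v)$. The coefficients of $H_y(a,j,b)$ are at most 1 in modulus, and their squares sum to $w$. Also $b-a\ge4w$, and

$$H_\theta(a,j,b)\le-w\{\rho(b-a)/(2n)-2\delta_n\}.\tag{10}$$

In particular, if $b-a\ge L_n$, $j=\lfloor(a+b)/2\rfloor$ and $n$ is large, then

$$H_\theta(a,j,b)\le-\rho(b-a)^2/(20n).\tag{11}$$

*Step 1: the largest error gives a lower bound.* Let $I$ be the index at which $M_n$ is attained, with ties broken at random. By exchangeability $I$ is uniform, and $P(|\epsilon_l|>x\mid I)\le2P(|\epsilon_1|>x)$ for $l\ne I$. Fix $v$. With probability tending to one, $v<I\le n-v$, and the $2v$ neighboring observations are $O_P(1)$. Use $H_Y(I-1,I,I+v)$ or $H_Y(I-1-v,I-1,I)$ according to the sign of $\epsilon_I$. This gives

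$$D_n\ge\frac v{v+1}M_n-O_P(1).$$

*Step 2: the second lower bound in (a).* Fix $\rho'>\rho$, $z>0$ and $0<y<\sigma\sqrt{2z/3}$. Let $m=\lfloor2zL_n\rfloor$. An interval on which $g'\le\rho'$ provides $n^{1/3-o(1)}$ disjoint windows $(j-m,j+m]$. On each of them, $\Delta_j(m)/2\le(2\rho'z^2+o(1))h_n$.

For fixed $R$, split $T_m/2$ into $r=\lfloor(\log n)/R\rfloor$ nearly equal blocks. Let $\bar\Phi$ be the standard normal tail. By the central limit theorem, each block exceeds $yh_n/r$ with probability tending to $\bar\Phi(y\sqrt{R/z}/\sigma)$. So

$$\liminf_n\frac{\log P(T_m/2\ge yh_n)}{\log n}\ge\frac1R\log\bar\Phi\big(y\sqrt{R/z}/\sigma\big).$$

As $R\to\infty$, the right side tends to $-y^2/(2\sigma^2z)>-1/3$. With probability tending to one, some window therefore has $N_j(m)/2\ge yh_n$, and then $D_n\ge(y-2\rho'z^2-o(1))h_n$. Since

$$\max_{z>0}\big\{\sigma\sqrt{2z/3}-2\rho z^2\big\}=\kappa,$$

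we conclude that $D_n\ge(\kappa-o_P(1))h_n$.

*Step 3: removing the large errors.* Given a level $y_n$, put $\mathcal L=\{i:|\epsilon_i|>y_n\}$ and $p_n=P(|\epsilon_1|>y_n)$. Set $X_i=\epsilon_i$ for $i\notin\mathcal L$. For $i\in\mathcal L$, draw $X_i$ independently from the law of $\epsilon_1$ given $|\epsilon_1|\le y_n$. The $X_i$ are then i.i.d. and independent of $\mathcal L$. With $Y_i^0=\theta_i+X_i$,

$$|H_Y(a,j,b)-H_{Y^0}(a,j,b)|\le|\mathcal L\cap(a,b]|\,(M_n+y_n).\tag{12}$$

*Step 4: the upper bound in (a).* Fix $0<\beta<1/30$, and take $y_n=n^{1/3-\beta}$ and $\ell_n=n^{2/3+3\beta}$. Then $p_n\le n^{-1+3\beta+o(1)}$ and $n\ell_np_n^2\to0$. With probability tending to one, the following hold:

- $|\mathcal L|\le n^{4\beta}$ and $M_n\le n^{1/3+\beta}$;
- distinct points of $\mathcal L$ are more than $\ell_n$ apart;
- by Bernstein's inequality and a union bound, for all $a<b$,

$$\Big|\sum_{a<i\le b}(X_i-EX_i)\Big|\le C\big\{\sqrt{(b-a)\log n}+y_n\log n\big\}.\tag{13}$$

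Work on this event. If $b-a>\ell_n$, then $(b-a)^2/n$ dominates both $\sqrt{(b-a)\log n}$ and $n^{1/3+5\beta}$. So (11), (12) and (13) make $H_Y$ negative at the midpoint. Hence every segment has length at most $\ell_n$, and contains at most one point of $\mathcal L$.

Consider the grid formed by $n$ and the multiples of $\lceil n^{2/3}\rceil$. By (13) and the bound on $\delta_n$, the partial sums of $Y^0$ are uniformly within $o(h_n)$ of their linear interpolant on this grid. A piecewise linear function attains its largest positive height above a chord at three knots. So, up to $o(h_n)$, $H_{Y^0}(a,j,b)$ is at most the largest value of $H_{Y^0}^+$ over grid triples in the smallest grid interval containing $[a,b]$.

We next bound the probability for a single triple. Write $w=zL_n$ and $s=\tau h_n/L_n$, with $\tau>0$ fixed. Since $sy_n\to0$ and $\operatorname{var}X_1\to\sigma^2$,

$$\log Ee^{sH_X}\le(1+o(1))\,s^2\sigma^2w/2.$$

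By (10), $H_\theta\le-(2\rho z^2-o(1)z)h_n$. Both $o(1)$ terms are uniform over triples. For fixed $x>0$, Markov's inequality gives

$$-\frac{\log P(H_{Y^0}>xh_n)}{\log n}\ge\tau x+\min_{z\ge0}\Big\{2\rho\tau z^2-\frac{\tau^2\sigma^2z}2\Big\}-o(1)=\tau x-\frac43\kappa^3\tau^3-o(1).$$

With $\tau^2=x/(4\kappa^3)$, this becomes

$$P(H_{Y^0}>xh_n)\le n^{-(x/\kappa)^{3/2}/3+o(1)}.\tag{14}$$

There are $O(n^{1/3+6\beta})$ grid triples of length at most $2\ell_n$. Only $O(n^{13\beta})$ of them lie within $2\ell_n$ of a point of $\mathcal L$. Apply (14) to the first family with $x=\kappa(1+19\beta)^{2/3}$. Apply it to the second, conditionally on $\mathcal L$, with $x=\kappa(40\beta)^{2/3}$. By (12), with probability tending to one,

$$D_n\le\max\big\{\kappa(1+19\beta)^{2/3}h_n,\ M_n+\kappa(40\beta)^{2/3}h_n\big\}+o(h_n).$$

Letting $\beta\to0$ proves (a).

*Step 5: the upper bound in (b).* Choose $a_n$ with $nP(|\epsilon_1|>a_n)\to1$. Then $a_n=n^{1/\alpha+o(1)}$ and $a_n/M_n=O_P(1)$. Fix $\eta>0$ and take $y_n=\eta a_n$.

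By the law of large numbers, $\max|H_\epsilon|=o_P(n)$. So by (11) the longest segment has length $o_P(n)$. The probability that two points of $\mathcal L$ are within $\zeta n$ of each other is at most $\zeta n^2p_n^2\to\zeta\eta^{-2\alpha}$. Thus, with probability tending to one, each segment contains at most one point of $\mathcal L$. In that case (12) gives

$$D_n\le D_n^0+M_n+\eta a_n,$$

where $D_n^0$ is the distance computed from $Y^0$.

We apply Proposition 1 to the errors $X_i$ with $h=2y_n$. All the $X_i$ lie within $h$ of their median. Regular variation gives $EX_1^2\le y_n^{(2-\alpha)_++o(1)}$, and hence $EU^2\le n^{-\min(1,2/\alpha)+o(1)}$. By (9),

$$m_j(h)\,EU^2\le n^{-2\gamma+o(1)},\qquad\text{where}\quad2\gamma=\min(1,2/\alpha)-\frac12-\frac1{2\alpha}>0.$$

Since $\psi(s)\le s^2e^sEU^2$, it follows that $J(m_j(h),h)\ge\gamma\log n$ for all $j$ and large $n$. Taking $x=2/\gamma$, we get $D_n^0\le32(1+1/\gamma)\eta a_n$ with probability at least $1-6/n$. As $\gamma$ does not depend on $\eta$, letting $\eta\to0$ proves (b). ∎

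The limit laws now follow from those of $M_n$. Let $Z_\alpha$ have the Fréchet distribution function $\exp(-x^{-\alpha})$, $x>0$. In case (b),

$$D_n/a_n\Rightarrow Z_\alpha.$$

Under the same design assumptions, suppose instead that the errors have mean zero and the critical tail $P(|\epsilon_1|>x)\sim c_0x^{-3}(\log x)^2$, with $c_0>0$. Then $nP(|\epsilon_1|>xh_n)\to c_0/(9x^3)$, and part (a) gives

$$\Big(\frac n{\log n}\Big)^{2/3}\|G_n-\tilde G_n\|\ \Rightarrow\ \max\big\{\kappa,\ (c_0/9)^{1/3}Z_3\big\}.$$

This limit has an atom at $\kappa$ and a Fréchet tail above it.

**Irregular tails:**

A finite variance alone does not make $\max(h_n,M_n)$ the correct order. This is why Theorem 1 involves the exponent $J$.

Take $\mu(t)=t$, $t_i=i/n$ and $x_k=2^{2^k}$. Let $F$ put mass $1/(2k^2x_k^2)$ at each of $\pm x_k$, $k\ge1$, and the remaining mass at zero. Its variance is finite. Along $n=x_k^3$, we have $M_n\le x_k=n^{1/3}$ with probability tending to one.

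Put $m=x_k^2$ and $r=\lfloor\log n/(4\log\log n)\rfloor$, so that $\Delta_j(m)=x_k$. Consider the event that exactly $r$ errors in $(j-m,j]$ equal $x_k$, and no other error in $(j-m,j+m]$ equals $\pm x_k$. Its probability is at least $c(2k^2r)^{-r}=n^{-1/4-o(1)}$. Given this event, the other terms of $N_j(m)$ have a symmetric sum, so $N_j(m)\ge rx_k$ with probability at least $1/2$.

There are $n^{1/3}/2$ disjoint windows. Hence $D_n\ge(r-1)x_k/2$ with probability tending to one. Along this subsequence, $D_n/\max(h_n,M_n)\to\infty$ in probability.

## 5 Conclusion

For i.i.d. errors, the quantity $\Psi_n$ determines the stochastic order of the distance between the CSD and the GCM at all levels satisfying (3). For a fixed nondegenerate error distribution, the rate (1) is equivalent to two separate conditions, B1 on the errors and B2 on the design and regression function. In the smooth setting of Proposition 5, the critical tail in B1 is also the point at which the largest error starts to compete with the accumulated small errors.

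Theorem 1 locates the distance only up to absolute constants, and limit laws have been obtained only for the tails covered by Proposition 5. The last example shows that several moderately large errors can act together for other distributions. Limit laws in that regime remain open, as do versions of Theorem 2 for dependent or heteroscedastic errors.
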